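# Sharp Clip Norm Selection in Differentially Private Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private stochastic gradient descent (DP-SGD) on convex losses whose Lipschitz constants vary across samples. Das et al. (2023) bounded its risk in terms of the largest constant and, for interpolating problems, recommended clipping below the smallest one. We replace the largest constant by a tail average, and the dimension by a Gaussian width. Under interpolation, the new bound is tight for every list of Lipschitz constants and every clip norm up to an explicit threshold. At the best clip norm, DP-SGD needs no interpolation and matches a lower bound for all private algorithms, under a mild condition on δ. Small clip norms are optimal for general interpolating losses, but can be polynomially suboptimal for over-parameterized linear models. For such models with a bounded $k$-th moment, we show that the optimal rate is $(\sqrt{\log(1/\delta)}/n\varepsilon)^{(k-1)/(2k-1)}$.

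## 1 Introduction

Models trained on personal data can leak that data, and differential privacy (DP) (Dwork et al., 2006) is the standard way to limit the leak. The usual private training method is DP-SGD (Abadi et al., 2016). To minimize $f=\frac1n\sum_{i=1}^n f_i$ in dimension $d$, it clips each per-sample gradient to norm $\tau$ and adds Gaussian noise proportional to $\tau$. A smaller $\tau$ gives less noise and more bias. *How does the risk depend on $\tau$, and can another private algorithm beat the best choice?*

Suppose that $f_i$ is convex and $G_i$-Lipschitz, with $0<G_1\le\dots\le G_n$. We call this list the *profile*. Our bounds use the quantities

$$L=\log(1/\delta),\qquad \psi=\frac{\sqrt{\nu L}}{n\varepsilon},\qquad \varphi=\psi\sqrt d,$$

where $\nu$ is an absolute constant. Das et al. (2023, Theorem 5.4) bound the excess empirical risk of DP-SGD by

$$O\!\left(\frac{D\,G_n\varphi}{\alpha(\tau)}\right)+\left(\frac{G_n}{\tau\alpha(\tau)}-1\right)\Delta. \tag{1}$$

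Here $D$ is the initial distance to a minimizer, $\Delta$ measures the failure of interpolation, and $\alpha(\tau)\ge1$ depends on the instance. This leads them to recommend $\tau\le G_1$ when $\Delta\approx0$. However, $\alpha$ can be identically 1 for over-parameterized models (Remark 1), and then (1) is governed by the single worst sample.

The quantity that governs the worst-case risk is instead $K(p)$, which is $1/n$ times the sum of the $np$ largest $G_i$. Our **main contributions** follow, and Tables 1 and 2 summarize them.

**(a)** We replace $G_n\varphi$ in (1) by $\max\{\tau p,K(p)\}$, for an explicit $p\le\varphi$ that can be dimension-free (Theorem 1). Under interpolation, a matching lower bound holds for all constant step sizes, batch sizes and iteration counts (Theorem 2).

**(b)** We determine the minimax risk of unconstrained private convex optimization for each profile, and show that DP-SGD attains it (Theorem 3). The lower bound holds even under perfect interpolation.

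**(c)** For heavy-tailed Lipschitz constants, we remove the sharpness assumption of Das et al. For linear models, including softmax layers, we obtain a dimension-free rate that is polynomially faster than the known $\varphi^{1-1/k}$ in high dimension. Its exponent is optimal over linear models (Theorem 4).

**Table 1.** Worst-case risk of DP-SGD divided by $D$ when $\Delta=0$. Here $\mu(\tau)=\frac1n\sum_i\min\{1,G_i/\tau\}$. Theorem 2 gives the range of $\tau$.

| Reference | Losses | Risk |
|---|---|---|
| Das et al. | convex | $O(G_n\varphi/\alpha(\tau))$ |
| **This work** | convex | $\Theta(\max\{\tau\varphi,K(\varphi)\})$ |
| **This work** | linear models, $d\ge n$ | $\Theta(\max\{\tau p,K(p)\})$, with $p=\sqrt{\psi\mu(\tau)}$ |

**Table 2.** Privacy terms of the risk under a bounded $k$-th moment.

| Reference | Setting | Rate |
|---|---|---|
| Das et al. | unconstrained | $\varphi^{1-2/(k+1)}$ |
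| Das et al. | unconstrained, with sharpness | $\varphi^{1-1/k}$ |
| Asi et al. (2024) | bounded domain, population risk | $\tilde O(\varphi^{1-1/k})$ |
| **This work** | unconstrained, gradient width $\omega\le\sqrt d$ | $\min\{\varphi^{1-1/k},(\omega\psi)^{(k-1)/(2k-1)}\}$ |

## 2 Related Work

**Choosing the Clip Norm:** The closest work is Das et al. (2023), whose setting and algorithm we use. Koloskova et al. (2023) and Vatan Khah et al. (2025) analyze arbitrary clip norms for smooth objectives under moment bounds. For mean estimation, Amin et al. (2019) and Huang et al. (2021) balance bias against noise by clipping at a quantile. The formula (2) for $K$ is their tradeoff.

**Heavy Tails:** The rate $\varphi^{1-1/k}$ on bounded domains was developed by Kamath et al. (2022), Lowy and Razaviyayn (2023) and Asi et al. (2024). Lowy (2026a,b) treats pure and user-level privacy. These rates grow polynomially with $d$.

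**Dimension-Free Rates:** For uniformly Lipschitz generalized linear models, the optimal privacy term is $\min\{\sqrt{\mathrm{rank}}/(n\varepsilon),(n\varepsilon)^{-1/2}\}$ up to logarithms (Jain and Thakurta, 2014; Song et al., 2021; Arora et al., 2022). Ghazi et al. (2024) treat sparse gradients, and Ma et al. (2022) treat DP-SGD on smooth losses. From these works we take the idea that isotropic noise barely affects a loss that depends on few directions. Talwar et al. (2014) use the Gaussian width of the constraint set, whereas we use that of one sample's gradient directions.

**Lower Bounds:** Under uniform Lipschitzness, see Bassily et al. (2014) and, without constraints, Lee et al. (2021). Under interpolation, Asi et al. (2022) prove a dimension-dependent bound for pure DP and a one-dimensional bound for approximate DP. Our minimax bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the sample replication of Steinke and Ullman (2016).

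## 3 Preliminaries

**Notation:** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $\operatorname{clip}(z,\tau)=z\min\{1,\tau/\|z\|\}$. The letter $c$ denotes positive absolute constants. Throughout, $n\ge16$, $\varepsilon\le1$, $\delta\le n^{-2}$ and $\nu\ge16$. These conditions imply $L\ge4$ and $n\psi\ge8$.

**Definition 1 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(Z')\in E)+\delta$ for all events $E$ and all datasets $Z,Z'$ that differ in one sample.

**Problem Setting and DP-SGD:** We identify each sample with its loss $f_i$. The domain $\mathcal W\subseteq\mathbb R^d$ is closed and convex, and $w^*$ minimizes $f$ on it. We write $\nabla f_i$ for a fixed measurable choice of subgradient. Put

$$f_i^*=\inf_{\mathcal W}f_i,\qquad \Delta_i=f_i(w^*)-f_i^*,\qquad \Delta=\frac1n\sum_i\Delta_i .$$

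*Perfect interpolation* means $\Delta=0$.

> **Algorithm 1 (DP-SGD).** The inputs are $w_0\in\mathcal W$, $T$, $\eta$, $\tau$ and $b\in[1,n]$. For $t=0,\dots,T-1$:
>
> 1. Put each sample in $S_t$ independently with probability $b/n$.
> 2. Set $u_t=\frac1b\sum_{i\in S_t}\operatorname{clip}(\nabla f_i(w_t),\tau)$ and draw $\zeta_t\sim\mathcal N(0,T\tau^2\psi^2I)$.
> 3. Set $w_{t+1}=\Pi_{\mathcal W}(w_t-\eta(u_t+\zeta_t))$.
>
> Return a uniformly random element $w_{\rm priv}$ of $w_0,\dots,w_{T-1}$.

For a suitable $\nu$, this is $(\varepsilon,\delta)$-DP when $\varepsilon\le c\,b^2T/n^2$ (Abadi et al., 2016). For $b=n$ it is private for every $T$. Indeed, it is then $\varrho$-zCDP with $\varrho=2\varepsilon^2/(\nu L)$, and hence $(\varrho+2\sqrt{\varrho L},\delta)$-DP (Bun and Steinke, 2016).

**Definition 2 (Optimization Risk).** $\mathrm{OR}=\mathbb E f(w_{\rm priv})-f(w^*)$, with the dataset held fixed.

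## 4 Lipschitz Profile and Gradient Width

**Assumption 1 (Generalized Lipschitzness; Das et al., 2023).** For all $i$ and all $w\in\mathcal W$, $\|\nabla f_i(w)\|\le G_i$.

Let $\bar G=\frac1n\sum_iG_i$, and define

$$\beta(\theta)=\frac1n\sum_i(G_i-\theta)_+,\qquad \mu(\tau)=\frac1n\sum_i\min\Big\{1,\frac{G_i}{\tau}\Big\},\qquad K(p)=\min_{\theta\ge0}\{\theta p+\beta(\theta)\}. \tag{2}$$

For $p\le1$, the ratio $K(p)/p$ is the mean of the largest $p$-fraction of the profile. For $p\ge1$, $K(p)=\bar G$.

**Definition 3 (Gradient Width).** Define the seminorm
$$\|z\|_i=\sup_{w:\nabla f_i(w)\ne0}\frac{|\langle\nabla f_i(w),z\rangle|}{\|\nabla f_i(w)\|},$$
where an empty supremum is 0. The losses have *width* $\omega$ if $\mathbb E\|Z\|_i\le\omega$ for every $i$, where $Z\sim\mathcal N(0,I)$.

This imposes no restriction, because $\omega=\sqrt d$ is always valid. We say that $f_i$ has *rank* $q$ if it depends on $w$ through at most $q$ linear functionals, which may vary with $i$. In that case $\omega=\sqrt q$ is valid. Generalized linear models have rank 1.

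**Logistic regression:** With $J$ classes, feature $x$ and predicted distribution $\pi$, the cross-entropy gradient is $(\pi-e_y)\otimes x$. We have $\|\pi-e_y\|_1=2(1-\pi_y)\le2\|\pi-e_y\|$. So $\|Z\|_i$ is at most twice the largest absolute value of $J$ standard Gaussians. Hence $\omega=2\sqrt{2\log(2J)}$ is valid for any number of features.

## 5 Clip Norm Selection for DP-SGD

All proofs are in the Appendix.

### 5.1 Risk as a Function of the Clip Norm

Call $p>0$ *admissible* for $\tau$ if either

- **(a)** $p\ge\varphi$, or
- **(b)** $\mathcal W=\mathbb R^d$ and $p^2\ge\omega\psi\,(p+\mu(\tau))$.

**Theorem 1 (Convex Case).** *Let each $f_i$ be convex, let Assumption 1 hold, and let the width be $\omega$. Fix $\tau,C>0$ and an admissible $p$. Run Algorithm 1 with $T\ge p^{-2}$ and $\eta=C/(T\tau p)$. Then, with $\theta=\max\{\tau,K(p)/p\}$,*

$$\mathrm{OR}\le\left(\frac{\|w_0-w^*\|^2}{C}+6C\right)\theta p+2\left(\frac\theta\tau-1\right)\Delta. \tag{3}$$

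*If $\theta=\tau$, the last term is absent. In that case, for differentiable losses, it suffices that $f$ be convex.*

**Remark 1 (Comparison with Prior Results).** The choice $p=2\varphi$ covers the step size and iteration count used for (1). The proof of (1) uses the following property of $\theta=G_n/\alpha(\tau)$:

$$\sum_i(f_i(w)-f_i^*)\le\theta\sum_i\frac{f_i(w)-f_i^*}{\max\{\tau,G_i\}}\quad\text{for all }w\in\mathcal W. \tag{4}$$

Appendix B shows that (3) also holds for every $\theta\ge\tau$ that satisfies (4). We therefore recover (1) up to constants.

Condition (4) forces $\theta\ge G_n$ whenever some point minimizes $f_1,\dots,f_{n-1}$ but not $f_n$. This happens for hinge losses with linearly independent features. Our $K(\varphi)$ is never larger than $G_n\varphi$, and it is smaller by a factor of order $n\varphi$ when one sample dominates. Under (b), the dimension also disappears.

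We now show that (3) is tight. Fix a profile, and take $\mathcal W=\mathbb R^d$ and $w_0=0$. Let $\mathcal I(q,D)$ be the set of datasets in which each $f_i$ is convex, $G_i$-Lipschitz and of rank $q$, and some point of norm at most $D$ minimizes every $f_i$.

**Theorem 2 (Tightness at Each Clip Norm).** *Let $d\ge2$ and $1\le q\le d$, and let $\tau$ satisfy $\mu(\tau)\ge\sqrt q\,\psi$. Put*

$$p_\tau=\min\Big\{\varphi,\ 2\sqrt{\sqrt q\,\psi\,\mu(\tau)}\Big\},\qquad R(\tau)=\max\{\tau p_\tau,K(p_\tau)\}.$$

*(i) With $p=p_\tau$ and $C=D$ in Theorem 1, $\mathrm{OR}\le7DR(\tau)$ on all of $\mathcal I(q,D)$.*

*(ii) There is a single dataset in $\mathcal I(q,D)$ on which Algorithm 1 with clip norm $\tau$ has $\mathrm{OR}\ge cDR(\tau)$ for all $T$, $b$ and $\eta$.*

The hard instance in (ii) shows why a small clip norm can hurt despite interpolation. Noise makes many light samples slightly misfit, and each of them then pushes weakly against a few heavy samples. Clipping removes the extra weight of the heavy samples, so the light ones prevail.

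### 5.2 The Optimal Clip Norm

The map $p\mapsto pK(p)$ increases continuously from 0 to $\infty$. Let $p^\circ$ solve $pK(p)=2\omega\psi\bar G$, and set

$$p^*=\min\{\varphi,p^\circ\},\qquad \tau^*=K(p^*)/p^*.$$

**Theorem 3 (Minimax Risk for Each Profile).** *Let $\mathcal W=\mathbb R^d$.*

*(i) Under the assumptions of Theorem 1, suppose $\|w_0-w^*\|\le D$. With $\tau=\tau^*$, $p=p^*$ and $C=D$, we have $\mathrm{OR}\le7DK(p^*)$, whatever the value of $\Delta$.*

*(ii) Let $d\ge L$, $1\le q\le d$ and $\omega=\sqrt q$. For every $(\varepsilon,\delta)$-DP algorithm, some dataset in $\mathcal I(q,D)$ has*
$$\mathrm{OR}\ge cD\min\big\{K(p^*),\ \bar G\sqrt{q/L}\big\}.$$

As usual, privacy is required on non-interpolating datasets too. The bounds match up to an absolute constant whenever $K(p^*)\le\bar G\sqrt{q/L}$. This always holds if $q\ge L$, which includes general convex losses ($q=d$). In the remaining cases the gap is $O(\sqrt L)$.

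**Remark 2 (Recommendation).** Clip at the mean of the largest $p^*$-fraction of the Lipschitz constants.

For general convex losses, $p^*=\varphi$. If $\Delta=0$ and $\varphi<1$, Theorem 1 shows that every $\tau\le G_1$ is also optimal, with a step size that needs no further knowledge of the profile. This supports the rule of Das et al. for that class.

For over-parameterized linear models, their rule can fail. Take $q=1$, $d\ge n$ and $\psi\le1$. Let $\lceil n\sqrt\psi\rceil$ constants equal $\psi^{-1/2}$, and let the others equal 1. Then $\bar G\le3$ and $K(\sqrt\psi)=1$. By Theorem 2, every $\tau\le G_1$ has worst-case risk $\Omega(D)$ under perfect interpolation. On the other hand,
$$K(p^*)^2\le\psi^{-1/2}p^*K(p^*)\le6\sqrt\psi,$$
so $\tau^*$ has risk $O(D\psi^{1/4})$.

## 6 Convergence under Heavy-Tailed Lipschitz Constants

**Assumption 2 (Bounded $k$-th Moment).** The samples are i.i.d., and the Lipschitz constant of a random sample has $k$-th moment at most $G^k$, where $k>1$.

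**Theorem 4 (Unconstrained Convex Case).** *Let $\mathcal W=\mathbb R^d$ and $\varphi<1$, and put*

$$p=\min\big\{\varphi,(2\omega\psi)^{\frac k{2k-1}}\big\},\qquad \rho=p^{1-\frac1k}=\min\big\{\varphi^{1-\frac1k},(2\omega\psi)^{\frac{k-1}{2k-1}}\big\}.$$

*(i) Let the losses be convex with width $\omega$, and let Assumption 2 hold. Fix $\gamma\in(0,1)$ and $C>0$. Set $\tau=G(\gamma p)^{-1/k}$, $T\ge p^{-2}$ and $\eta=C/(T\tau p)$. With probability at least $1-\gamma$ over the dataset,*
$$\mathrm{OR}\le\left(\frac{\|w_0-w^*\|^2}C+6C\right)\frac{G\rho}{\gamma^{1/k}}.$$
*For differentiable losses, it suffices that $f$ be convex.*

*(ii) Let $d\ge L$, $1\le q\le d$ and $\omega=\sqrt q$. There is a profile with $\frac1n\sum_iG_i^k\le G^k$ such that every $(\varepsilon,\delta)$-DP algorithm has $\mathrm{OR}\ge cDG\min\{\rho,\sqrt{q/L}\}$ on some dataset in $\mathcal I(q,D)$.*

**Remark 3 (Comparison with Prior Results).** Part (i) improves the $\varphi^{1-2/(k+1)}$ of Das et al. (2023, Theorem 6.2) under the same hypotheses. The rate $\varphi^{1-1/k}$ itself was known for bounded domains and under sharpness. To our knowledge, the second term of $\rho$ and its optimality are new.

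For example, take a linear model with $d=n$, $k=2$ and constant $\varepsilon$, and ignore logarithms. The general heavy-tailed rate is $n^{-1/4}$. The uniform dimension-free rate $G_n/\sqrt n$ need not tend to zero. Theorem 4 gives the optimal rate $n^{-1/3}$.

## 7 Limitations

Our lower bounds use nonsmooth losses and have unoptimized constants, so particular smooth losses may admit faster rates. They are worst-case over datasets, including Theorem 4(ii). We do not prove tightness of the $\Delta$ term, and Theorem 2 excludes clip norms so large that $\mu(\tau)<\sqrt q\psi$. Computing $\tau^*$ requires public upper bounds on the profile. We do not treat population risk or nonconvex objectives, and we report no experiments.

## 8 Conclusion

The cost of privacy in unconstrained convex empirical risk minimization is set by a tail sum of the per-sample Lipschitz constants. The length of the tail depends on the dimension and the gradient width. DP-SGD attains this cost when it clips at the mean of that tail.

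# Appendix

**Contents**

- A: Some Useful Lemmas
- B: Proof of Theorem 1
- C: Proof of Theorem 2
- D: Proof of Theorem 3
- E: Proof of Theorem 4

## A Some Useful Lemmas

**Lemma 1 (Tail Sums).**

*(K1) $K$ is nondecreasing, and $K(ap)\ge\min\{a,1\}K(p)$ for all $a,p\ge0$.*

*(K2) If $p>0$ and $\theta p\ge K(p)$, then $\beta(\theta)\le\theta p$.*

*(K3) If $\frac1n\sum_iG_i^k\le G^k$, then $K(p)\le Gp^{1-1/k}$.*

*Proof.* Let $g(s)=G_{n+1-\lceil ns\rceil}$ on $(0,1]$, and let $g(s)=0$ for $s>1$. Then $\theta p+\beta(\theta)\ge\int_0^pg$, with equality at $\theta=g(p)$. So $K(p)=\int_0^pg$. Concavity gives (K1), and Hölder's inequality gives (K3).

For (K2), let $\theta_0$ attain the minimum in (2). Then $\theta_0p\le K(p)\le\theta p$, so $\beta(\theta)\le\beta(\theta_0)\le K(p)\le\theta p$. ∎

The next lemma controls the distance to the optimum without a bounded domain. It is a form of the self-bounding argument for inexact gradient methods (Schmidt et al., 2011).

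**Lemma 2 (Distance Recursion).** *Let $X_t,e_t,A,\beta\ge0$ and $\lambda>0$. Suppose that for all $t<T$,*
$$X_{t+1}\le X_t-\frac{2\lambda}T\big(e_t-\beta\sqrt{X_t}-A\big).$$
*Then $\frac1T\sum_{t<T}e_t\le X_0/\lambda+2A+2\lambda\beta^2$.*

*Proof.* Let $X=\max_{t\le T}X_t$ and $Q=X_0/(2\lambda)+\beta\sqrt X+A$. Summing the recursion gives both $X\le2\lambda Q$ and $\frac1T\sum_te_t\le Q$. The first implies
$$\beta\sqrt X\le\beta\sqrt{2\lambda Q}\le Q/2+\lambda\beta^2.$$
Substituting into the definition of $Q$ gives $Q\le X_0/\lambda+2A+2\lambda\beta^2$. ∎

Iterating Definition 1 gives *group privacy*. If $Z$ and $Z'$ differ in at most $m$ samples, then

$$\mathbb P(\mathcal A(Z)\in E)\le e^{m\varepsilon}\,\mathbb P(\mathcal A(Z')\in E)+me^{m\varepsilon}\delta. \tag{5}$$

**Lemma 3 (Two Datasets).** *Every $(\varepsilon,\delta)$-DP algorithm has $\mathrm{OR}\ge cDK(1/(n\varepsilon))$ on some dataset in $\mathcal I(1,D)$.*

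*Proof.* Let $m=\min\{n,\lceil1/\varepsilon\rceil\}$, and let $z$ be the first coordinate of $w$. In the dataset $Z_\pm$, give the $m$ samples with the largest constants the losses $G_i(D\mp z)_+$, and give the others zero loss.

We have $m\varepsilon\le2$ and $me^2\delta\le1/2$. By (5), either $\mathbb P(z\le0)\ge1/4$ on $Z_+$, or $\mathbb P(z>0)\ge e^{-2}/4$ on $Z_-$. On the event concerned, $f(w)\ge DK(m/n)\ge DK(1/(n\varepsilon))$. ∎

## B Proof of Theorem 1

Write $\kappa=\theta/\tau\ge1$ and $\beta=\beta(\theta)$. By (K2), $\beta\le\theta p$.

Let $\bar g(w)=\frac1n\sum_i\operatorname{clip}(\nabla f_i(w),\tau)$. Given the past, $u_t$ has mean $\bar g(w_t)$. Since $\|u_t\|\le\tau|S_t|/b$ and $\mathbb E|S_t|^2\le b^2+b$, we also have $\mathbb E\|u_t\|^2\le2\tau^2$.

As in perturbed iterate analysis (Mania et al., 2017), split $w_t=v_t+\xi_t$. In case (a), take $\xi_t=0$. In case (b), take $\xi_t=-\eta\sum_{t'<t}\zeta_{t'}$, so that

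$$v_{t+1}=v_t-\eta u_t,\qquad \xi_t\sim\mathcal N(0,s_t^2I),\qquad s_t=\eta\tau\psi\sqrt{tT}. \tag{6}$$

Our step size gives $s_t\le C\psi/p$. Let $X_t=\mathbb E\|v_t-w^*\|^2$ and $e_t=\mathbb Ef(w_t)-f(w^*)\ge0$.

**Step 1: a per-sample inequality.** Fix $t$ and drop it from the notation. Put
$$a_i=\langle\nabla f_i(w),w-w^*\rangle,\qquad c_i=\min\{1,\tau/\|\nabla f_i(w)\|\}.$$
We claim that

$$a_i\le\kappa c_ia_i+(G_i-\theta)_+\big(\|v-w^*\|+\|\xi\|_i\big)+(\kappa-1)\Delta_i. \tag{7}$$

If $\kappa c_i<1$, then $\kappa c_i=\theta/\|\nabla f_i(w)\|$. The claim then follows from $a_i\le\|\nabla f_i(w)\|(\|v-w^*\|+\|\xi\|_i)$.

If $\kappa c_i\ge1$, convexity gives $a_i\ge f_i(w)-f_i(w^*)\ge-\Delta_i$. Hence $(1-\kappa c_i)a_i\le(\kappa-1)\Delta_i$. When $\kappa=1$, the left side here is zero, so neither the convexity of $f_i$ nor the $\Delta_i$ term is needed.

**Step 2: averaging.** Convexity of $f$ gives $f(w)-f(w^*)\le\frac1n\sum_ia_i$. Also,
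$$c_ia_i\le\langle\operatorname{clip}(\nabla f_i(w),\tau),v-w^*\rangle+\min\{G_i,\tau\}\|\xi\|_i .$$
Averaging (7) and taking expectations therefore gives

$$e_t\le\kappa\,\mathbb E\langle\bar g(w_t),v_t-w^*\rangle+\beta\sqrt{X_t}+(\kappa-1)\Delta+E_t, \tag{8}$$

where
$$E_t=\frac1n\sum_i\big[(G_i-\theta)_++\kappa\min\{G_i,\tau\}\big]\,\mathbb E\|\xi_t\|_i .$$
In case (a), $E_t=0$. In case (b), admissibility gives
$$E_t\le\omega s_t\big(\beta+\theta\mu(\tau)\big)\le\frac{C\theta}p\,\omega\psi\,(p+\mu(\tau))\le C\theta p .$$

**Step 3: the recursion.** Use nonexpansiveness of the projection in case (a), and (6) in case (b). This gives
$$X_{t+1}\le X_t-2\eta\,\mathbb E\langle\bar g(w_t),v_t-w^*\rangle+\eta^2\tau^2V.$$
Here $V=2+T\varphi^2\le3Tp^2$ in case (a), and $V=2\le2Tp^2$ in case (b). In both cases,
$$E_t+\frac{\kappa\eta\tau^2V}2=E_t+\frac{C\theta V}{2Tp}\le2C\theta p .$$
By (8), Lemma 2 applies with $\lambda=\eta T/\kappa=C/(\theta p)$ and $A=(\kappa-1)\Delta+2C\theta p$. Since $2\lambda\beta^2\le2C\theta p$, we obtain (3). ∎

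**The claim in Remark 1.** Let $\theta\ge\tau$ satisfy (4). We have $\kappa c_i\ge\theta/\max\{\tau,G_i\}$ and $0\le f_i(w)-f_i^*\le a_i+\Delta_i$. Thus
$$f(w)-f(w^*)+\Delta\le\frac\kappa n\sum_ic_i(a_i+\Delta_i)\le\frac\kappa n\sum_ic_ia_i+\kappa\Delta .$$
So (8) holds with $\beta$ and all the terms $(G_i-\theta)_+$ replaced by zero. The rest of the proof is unchanged. ∎

## C Proof of Theorem 2

Write $\chi=\sqrt q\,\psi$, $\mu=\mu(\tau)$ and $p=p_\tau$. Since $\mu\ge\chi$, we have $p\le2\mu$. If $p<\varphi$, then $\chi(p+\mu)\le3\chi\mu\le p^2$. So $p$ is admissible, and Theorem 1 gives (i).

For (ii), let $z$ be the last coordinate of $w$. Put $h=\eta\tau$ and $c_1=10^{-5}$. We use the decomposition (6), in which $s_t=h\psi\sqrt{tT}$. The noise $\xi_t$ is independent of the mini-batches.

**Step 0: a degenerate case.** Suppose that $c_1p<1/n$ and $R(\tau)=K(p)$. Then $R(\tau)\le G_n/(c_1n)$. Take $f_n=G_n(D-z)_+$, and let the other losses be zero.

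The last coordinate of $v_t$ is at most $h/b$ times the number of times sample $n$ has been drawn. This bound has mean $ht/n\le s_t/8$, so it is at most $s_t$ with probability at least $1/2$. Independently, the last coordinate of $\xi_t$ is at most $-s_t$ with probability at least $1/7$. Hence $\mathrm{OR}\ge DG_n/(14n)$, as required. We exclude this case from now on.

**Step 1: heavy samples.** Define the *mass* of a sample with Lipschitz constant $g$ to be $\frac1n\min\{1,g/\tau\}$. Each mass is at most $1/n\le\chi/8$, and the masses sum to $\mu$.

Take samples in decreasing order of $G_i$ until their total mass reaches $p_H:=c_1p$. If necessary, lower the constant of the last one so that the total is exactly $p_H$. Call these samples *heavy*, write $g_i\le G_i$ for their constants, and put $\Lambda=\frac1n\sum_{\rm heavy}g_i$.

Clearly $\Lambda\ge\tau p_H$. If $p_H\ge1/n$, the top $\lfloor np_H\rfloor$ samples are heavy and unaltered, so $\Lambda\ge K(p_H/2)$. Having excluded Step 0, we conclude that

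$$\Lambda\ge c_1R(\tau)/2. \tag{9}$$

The remaining samples have total mass at least $\mu-p_H-1/n\ge\mu/2$.

**Step 2: light samples.** Let $q'=\max\{q-1,1\}$. Among the first $d-1$ coordinates, form $B=\lfloor(d-1)/q'\rfloor$ disjoint blocks of size $q'$. Note that $B\ge\max\{1,d/(4q)\}$. Let $N_j(w)$ be the norm of block $j$ of $w$ if $q\ge2$, and its single signed coordinate if $q=1$.

Assign the remaining samples to blocks in decreasing order, and move to the next block once the current one has mass at least $\chi/16$. Stop when the blocks or the samples run out. Each block then has mass at most $\chi/8$: either it holds one sample, or all its samples have mass below $\chi/16$.

Call the assigned samples *light*. Their total mass $\mu'$ is at least $\min\{\mu/2,B\chi/16\}$. Therefore

$$\chi\mu'\ge p^2/64,\qquad \mu'\ge\chi/16,\qquad\text{and hence}\quad\mu'\ge p/32. \tag{10}$$

Set $a=384\,p_H/\mu'$, which is less than $1/2$ by (10). Define

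$$f_i(w)=\begin{cases}g_i\,(D-z)_+ & i\text{ heavy},\\[2pt] G_i\big(\sqrt{1-a^2}\,N_j(w)-a(D-z)\big)_+ & i\text{ light, in block }j,\\[2pt] 0&\text{otherwise.}\end{cases}$$

These losses are convex, $G_i$-Lipschitz and of rank $q$. They all vanish at $(0,\dots,0,D)$. So the dataset lies in $\mathcal I(q,D)$, and it does not depend on $T$, $b$ or $\eta$.

**Step 3: small risk forces large noise.** Let $y_t=\mathbb E(1-z_t/D)_+$ and $\bar y=\frac1T\sum_{t<T}y_t$. Then $\mathrm{OR}\ge\Lambda D\bar y$. By (9), it suffices to rule out $\bar y\le1/384$, so suppose that this holds.

Since $y_0=1$, we have $T\ge384$. Some $t^*\in[T/2,T)$ has $y_{t^*}\le1/2$, and so $\mathbb Ez_{t^*}\ge D/2$.

Every subgradient of a light loss has a nonnegative last coordinate. Hence $\mathbb Ez_{t+1}-\mathbb Ez_t\le hp_H$ for all $t$. It follows that

$$hT\ge D/(2p_H). \tag{11}$$

**Step 4: large noise activates the light samples.** Fix $t\ge T/4$ and a block $j$. With probability at least $1/12$,
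$$N_j(\xi_t)\ge s_t\sqrt q/2=h\chi\sqrt{tT}/2 .$$
For $q=1$ this is a Gaussian tail probability. For $q\ge2$ it follows from $q'\ge q/2$ and the Paley–Zygmund inequality: a chi-squared variable exceeds half its mean with probability at least $1/12$.

Block $j$ of $v_t$ has norm at most
$$\frac hb\sum_{t'<t}\ \sum_{i\in S_{t'},\ i\text{ in block }j}\min\{1,G_i/\tau\}.$$
This bound depends only on the mini-batches, and its mean is at most $ht\chi/8$. So it is at most $h\chi\sqrt{tT}/4$ with probability at least $1/2$.

By independence, with probability at least $1/24$,
$$N_j(w_t)\ge\frac{h\chi\sqrt{tT}}4\ge\frac{h\chi T}8\ge\frac{D\chi}{16p_H}>2aD .$$
The third inequality is (11). The last is equivalent to $\chi\mu'>12288\,p_H^2$, which follows from (10).

If also $z_t\ge0$, each light loss in block $j$ is positive, and its gradient has norm $G_i$ and last coordinate $aG_i$. Since $\mathbb P(z_t<0)\le y_t$, summing over blocks gives
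$$\mathbb Ez_{t+1}-\mathbb Ez_t\le h\big[p_H-a\mu'(1/24-y_t)\big]\qquad(t\ge T/4).$$
The interval $[T/4,t^*)$ contains at least $T/8$ integers. Therefore
$$D/2\le\mathbb Ez_{t^*}\le hT\big[p_H-a\mu'(1/192-\bar y)\big]\le hT\big[p_H-a\mu'/384\big]=0,$$
which is a contradiction. ∎

## D Proof of Theorem 3

**Part (i).** If $p^*=\varphi$, it is admissible by (a). Otherwise, both $p^*$ and $\mu(\tau^*)$ are at most $\bar G/\tau^*$, so
$$\omega\psi\,(p^*+\mu(\tau^*))\le\frac{2\omega\psi\bar G\,p^*}{K(p^*)}=(p^*)^2 .$$
Now apply Theorem 1, in which $\theta=\tau^*$.

**Part (ii).** The construction gives the samples two roles. A few samples with large constants carry a fingerprinting code. Many others jointly penalize outputs of large norm, which compensates for the lack of a constraint set.

**Step 1: choosing the number of blocks.** For an integer $B\ge1$, put $r=qB$ and $\ell=\min\{r,L\}$, and define
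$$U(B)=\min\Big\{K\Big(\frac{\sqrt{r\ell}}{n\varepsilon}\Big),\ \frac{\bar G}{\sqrt B}\Big\}.$$
Let $R=K(p^*)$ and $B_0=\min\{\lfloor d/q\rfloor,\lfloor\bar G^2/R^2\rfloor\}\ge1$.

For $B=B_0$ we have $r\ge\frac12\min\{d,q\bar G^2/R^2\}$. Since $p^*\le\varphi$ and $p^*R\le2\sqrt q\psi\bar G$, this gives $\psi\sqrt r\ge p^*/3$. By (K1),
$$K\Big(\frac{\sqrt{r\ell}}{n\varepsilon}\Big)\ge\frac R3\sqrt{\frac\ell{\nu L}} .$$
Since $d\ge L$, we also have $\ell/L\ge\frac12\min\{1,q\bar G^2/(LR^2)\}$. Finally, $\bar G/\sqrt{B_0}\ge R$. Thus $U(B_0)\ge c\min\{R,\bar G\sqrt{q/L}\}$, and it suffices to prove a lower bound of $cDU(B_0)$.

If $K(2/n)>\bar G/2$, then $K(1/(n\varepsilon))\ge\bar G/4$, and Lemma 3 suffices. Otherwise, let $B$ be the largest integer in $[1,B_0]$ with

$$K(2B/n)\le\bar G/2. \tag{12}$$

If $B<B_0$, then $K(4B/n)>\bar G/2$, and so $K(\sqrt B/n)\ge\bar G/(8\sqrt B)$. In either case, $U:=U(B)\ge U(B_0)/8$. From now on $r$ and $\ell$ refer to this $B$.

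If $U\le10^4K(1/(n\varepsilon))$, Lemma 3 again suffices. By (K1), $U\le\min\{r,n\}K(1/(n\varepsilon))$. We may therefore assume that $r,n\ge10^4$. Set

$$u=\min\Big\{\frac L4,\frac r{10^4}\Big\},\quad m=\min\Big\{n,\Big\lfloor\frac u\varepsilon\Big\rfloor\Big\},\quad M=\min\Big\{\Big\lfloor\frac{\sqrt{r/u}}{100}\Big\rfloor,\Big\lfloor\frac nm\Big\rfloor\Big\},\quad N=Mm .$$

Then $u,m,M\ge1$ and $N\le n$. Also $N\ge\frac14\min\{n,\sqrt{ru}/(100\varepsilon)\}$. Since $u\ge\ell/10^4$, (K1) gives $K(N/n)\ge cU$.

**Step 2: the random dataset.** The losses use only the first $r\le d$ coordinates, so we regard $w$ as a vector in $\mathbb R^r$. Let $P_1,\dots,P_B$ be the projections onto consecutive blocks of $q$ coordinates.

Draw $\pi$ uniformly from $[-1,1]^r$. Given $\pi$, draw $x_1,\dots,x_M\in\{\pm1\}^r$ with independent entries and $\mathbb E[x_l\mid\pi]=\pi$. Let $a_i=G_{n+1-i}$, with $a_i=0$ for $i>n$. Give the sample with constant $a_i$ the following loss:

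- $a_i\big(D/4-\langle x_{\lceil i/m\rceil},w\rangle/\sqrt r\big)_+$ if $i\le N$ is odd;
- $a_i\big(\|P_jw\|-D/\sqrt B\big)_+$ if $i$ is even, where $j\in\{1,\dots,B\}$ and $j\equiv i/2\pmod B$;
- zero otherwise.

These losses are convex, have rank $q$, and respect the profile. Each $x_l$ appears in at most $m$ of them.

Let $\mathcal E$ be the event that $\langle\operatorname{sign}\pi,x_l\rangle\ge r/4$ for all $l$. On $\mathcal E$, every loss vanishes at $D\operatorname{sign}(\pi)/\sqrt r$, so the dataset lies in $\mathcal I(q,D)$. Each inner product is a sum of $r$ independent signs with mean $1/2$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le Me^{-r/32}\le1/20$.

**Step 3: reduction to a bounded output.** Given $w$, let $Dy$ be its projection onto the set $\{w':\|P_jw'\|\le D/\sqrt B\text{ for all }j\}$. Then $\|y\|\le1$. Put
$$V=\sum_j\big(\|P_jw\|-D/\sqrt B\big)_+=\sum_j\|P_j(w-Dy)\|,\qquad H_l=\Big(\frac14-\frac{\langle x_l,y\rangle}{\sqrt r}\Big)_+\le\frac54 .$$
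Since $\|P_jx_l\|/\sqrt r=1/\sqrt B$, we have
$$\big(D/4-\langle x_l,w\rangle/\sqrt r\big)_+\ge DH_l-V/\sqrt B .$$

By monotonicity of the $a_i$ and by (12), the even samples of each block have total weight at least
$$\sum_{i\ge1}a_{2Bi}\ge\frac1{2B}\sum_{i>2B}a_i\ge\frac{n\bar G}{4B}.$$
The odd samples with $i\le N$ have total weight at least $nK(N/n)/2$. So we can fix numbers $g_i\in[0,a_i/n]$, for odd $i\le N$, whose sum is
$$g=\min\big\{K(N/n)/2,\ \bar G/(4\sqrt B)\big\}\ge cU .$$
For every $w$, it follows that

$$f(w)\ge\sum_ig_i\Big(DH_{\lceil i/m\rceil}-\frac V{\sqrt B}\Big)+\frac{\bar GV}{4B}\ge D\sum_ig_iH_{\lceil i/m\rceil}. \tag{13}$$

**Step 4: fingerprinting.** Now let $w$ be the output of the private algorithm, and put $Y_l=\langle y,x_l-\pi\rangle$. Note that $|Y_l|\le2\sqrt r$.

Let $y'$ be obtained in the same way as $y$, after replacing $x_l$ by a copy that is independent given $\pi$. Conditionally on $\pi$ and $y'$, Hoeffding's inequality gives $\mathbb P(\langle y',x_l-\pi\rangle>t)\le e^{-t^2/2}$ for $t\ge0$.

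The two datasets differ in at most $m$ samples, and $m\varepsilon\le u$. Apply (5) conditionally on $\pi$ and on all the sampled vectors, and then average. With $\delta'=me^u\delta$, this gives
$$\mathbb P(Y_l>t)\le e^{u-t^2/2}+\delta'.$$
Integrate over $[0,2\sqrt r]$, bounding the probability by 1 for $t\le\sqrt{2u}$. We obtain

$$\mathbb EY_l\le\sqrt{2u}+\int_0^\infty e^{-t^2/2}\,dt+2\delta'\sqrt r\le3\sqrt u+2\delta'\sqrt r. \tag{14}$$

Beta–Bernoulli conjugacy gives $\mathbb E[\pi\mid x_1,\dots,x_M]=\frac1{M+2}\sum_lx_l$. The vector $y$ is independent of $\pi$ given the $x_l$. Hence $(M+2)\,\mathbb E\langle y,\pi\rangle=\sum_l\mathbb E\langle y,x_l\rangle$, which rearranges to
$$\mathbb E\langle y,\pi\rangle=\frac12\sum_l\mathbb EY_l .$$
Combining this with (14), for every $l$,
$$\frac{\mathbb E\langle y,x_l\rangle}{\sqrt r}\le\Big(1+\frac M2\Big)\Big(3\sqrt{\frac ur}+2\delta'\Big)\le0.045+3M\delta'\le\frac18 .$$
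The last step uses $M\delta'\le ne^{L/4}\delta\le n^{-1/2}\le0.01$.

Therefore $\mathbb E[H_l\mathbf 1_{\mathcal E}]\ge\frac14-\frac18-\frac54\cdot\frac1{20}=\frac1{16}$. By (13), $\mathbb E[f(w)\mathbf 1_{\mathcal E}]\ge Dg/16$. On $\mathcal E$ we have $\min f=0$, so some dataset in $\mathcal I(q,D)$ has $\mathrm{OR}\ge Dg/16\ge cDU$. ∎

## E Proof of Theorem 4

**Part (i).** Let $G'=G\gamma^{-1/k}$. By Markov's inequality, $\frac1n\sum_iG_i^k\le(G')^k$ with probability at least $1-\gamma$. On this event, (K3) gives $K(p)\le G'p^{1-1/k}=\tau p$. So $\theta=\tau$ in Theorem 1.

It remains to check that $p$ is admissible when $p<\varphi$. We have $\mu(\tau)\le\bar G/\tau\le p^{1/k}$ and $p\le p^{1/k}$. Hence
$$\omega\psi\,(p+\mu(\tau))\le2\omega\psi\,p^{1/k}=p^2 .$$
The claim now follows from (3), since $\tau p=G'\rho$.

**Part (ii).** We have $\psi\le p<1$, so $\lfloor np\rfloor\ge np/2$. Let $\lfloor np\rfloor$ constants equal $Gp^{-1/k}/2$, and let the others equal $G/2$. Then
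$$\frac1n\sum_iG_i^k\le2(G/2)^k\le G^k,\qquad\bar G\ge G/2,\qquad K(p/2)=G\rho/4 .$$
Moreover,
$$\frac p2\,K\Big(\frac p2\Big)=\frac{Gp^{2-1/k}}8\le2\omega\psi\bar G .$$
Together with $p\le\varphi$, this shows that $p^*\ge p/2$. Hence $K(p^*)\ge G\rho/4$, and Theorem 3(ii) completes the proof. ∎
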